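\documentclass[journal]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\B}{\mathcal{B}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\mcr}{\mu_{cr,min}}
\newcommand{\lmax}{\lambda_{max}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Simple Proof of Stationarity and a Sharp Stability Threshold for Unloaded Inverter-Based Microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof of the stationarity theorem of Gorbunov, Peng, Bialek, and Vorobev is presented. The theorem concerns a simple eigenvalue of the linearized model of an unloaded microgrid with proportional droop gains. If the real part of this eigenvalue is stationary with respect to the common $R/X$ ratio of the lines, then it is stationary with respect to the ratio of each individual line. We expand one determinant and find that, to first order, every mode depends only on a weighted average of the ratios. We also prove, for the same unloaded model, the stability certificate that the theorem was meant to support and that its authors checked by sampling. For their power filter ($\omega_0\tau=10$), the worst-case two-bus threshold on the generalized Laplacian eigenvalues guarantees stability for any connected topology, any line ratios $R/X\ge0.4$, and any droop ratios $m_i/n_i\ge0.3$. This threshold cannot be increased, and it lies between $0.825$ and $0.826$. All calculations can be checked by hand.
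\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{roop} control lets grid-forming inverters share power without communication \cite{pogaku}. The gains that keep such a system stable are limited, and the limits depend on the electromagnetic dynamics of the lines \cite{vorobev18}. Since every inverter has two gains, it is impractical to map the stable region of a large microgrid one point at a time.

The problem simplifies when all lines have the same ratio $\rho=R/X$ and all inverters have the same ratio $k$ of frequency droop to voltage droop. It was shown in \cite{clusters,clusters2} that the microgrid then splits into two-bus equivalents, one for each eigenvalue $\mu_i$ of a generalized Laplacian matrix. Gorbunov, Peng, Bialek, and Vorobev \cite{source} applied this decomposition to non-uniform networks. They minimized the two-bus stability threshold over a practical range of $\rho$ and $k$, and proposed the minimum $\mcr$ as a universal bound on the $\mu_i$ \cite[Eq.~(12)]{source}. They supported this certificate by random sampling and by a new theorem \cite[Theorem~III.3]{source}: a value of $\rho$ that is stationary among uniform networks remains stationary when the lines are varied separately. Their proof \cite[Appendix~B]{source} introduces the left and right eigenvectors of a rational matrix, forms a sensitivity quotient, and evaluates its numerator by a calculation that is omitted. We know of no other proof of this theorem, and of no proof of the certificate.

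Non-uniform lines have also been treated by decentralized methods. In \cite{rules}, stability is certified by a homotopy, using a rotation of the $d$ and $q$ axes at low frequencies and passivity at high frequencies. This approach is developed in \cite{multipliers,blackbox,sdp}, where the multipliers are found by numerical optimization. Related gain and phase conditions are given in \cite{phase}. These works admit far more detailed inverter models than ours. They give sufficient conditions for stability, whereas the question here is whether the exact two-bus threshold survives non-uniformity.

The contributions of this paper, all for the linearized unloaded model, are the following:
\begin{enumerate}
\item In Section~\ref{sec:dec} we prove the stationarity theorem from the permutation expansion of a determinant. The proof needs no eigenvectors of the dynamic system and allows zero-injection nodes. The other two theorems of \cite{source} are rederived in a few lines, so no result of that paper is assumed.
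\item In Section~\ref{sec:reg} we prove the certificate with its exact constant, for $\omega_0\tau=10$, line ratios of at least $0.4$, and droop ratios of at least $0.3$. The upper limits on these ratios in \cite{source} are not needed.
\item In Section~\ref{sec:num} we show that $0.825\le\mcr<0.826$ for this filter. The value $0.826$ quoted in \cite{source} is thus rounded upward, and $0.825$ is safe.
\end{enumerate}

\section{Microgrid Model}\label{sec:model}

We use the linearization of \cite{source} about unit voltages and zero angles. The network is connected and has $v\ge2$ inverter nodes. As in the theoretical analysis of \cite{source}, including its Appendix~B, the network is unloaded: all other nodes have zero current injection.

Line $e$ has reactance $X_e>0$ and $R/X$ ratio $\rho_e$. Inverter $i$ has frequency droop $m_i>0$ and voltage droop $n_i>0$. These numbers form the diagonal matrices $X$, $\mathcal P$, $M$, and $N$. The line-by-node incidence matrix is $\nabla=[\nabla_O\ \nabla_Z]$, split into inverter and zero-injection columns. Time is measured in units of $1/\omega_0$ and frequency in units of the nominal frequency $\omega_0$. The time constant $\tau$ of the power filter then becomes $T=\omega_0\tau>0$, and the model reads
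\begin{subequations}\label{eq:model}
\begin{align}
\dot\theta&=\omega,\\
T\dot\omega&=-\omega-M\nabla_O^T\mathcal I_d,\\
T\dot V&=-V+N\nabla_O^T\mathcal I_q,\\
\dot{\mathcal I}_d&=X^{-1}\nabla V_a-\mathcal P\mathcal I_d+\mathcal I_q,\label{eq:d}\\
\dot{\mathcal I}_q&=X^{-1}\nabla\theta_a-\mathcal P\mathcal I_q-\mathcal I_d,\label{eq:q}\\
0&=\nabla_Z^T\mathcal I_d=\nabla_Z^T\mathcal I_q.\label{eq:kcl}
\end{align}
\end{subequations}
Here $\mathcal I_d,\mathcal I_q$ are the line currents. The vectors $\theta,\omega,V$ contain the deviations of angle, frequency, and voltage at the inverters, and $\theta_a,V_a$ extend $\theta,V$ to all nodes.

A common shift of all angles always gives an eigenvalue at zero. We call the microgrid \emph{stable} if all eigenvalues have negative real parts once the angles are taken modulo this shift.

\subsection{Independent line currents}

We solve \eqref{eq:kcl} by a null-space parametrization, as in the time-domain Kron reduction of \cite{singh}. Let the $\ell$ columns of $U$ be a real orthonormal basis of $\ker(\nabla_Z^TX^{-1/2})$, and put
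\begin{gather*}
\mathcal I_d=X^{-1/2}Ux,\qquad \mathcal I_q=X^{-1/2}Uy,\\
E=U^TX^{-1/2}\nabla_O,\qquad \Gamma=U^T\mathcal PU.
\end{gather*}
Multiplying \eqref{eq:d} and \eqref{eq:q} by $U^TX^{1/2}$ removes the voltages and angles of the zero-injection nodes. The discarded components only determine those quantities. We obtain
\begin{equation}\label{eq:ss}
\begin{gathered}
\dot\theta=\omega,\qquad T\dot\omega=-\omega-ME^Tx,\\
T\dot V=-V+NE^Ty,\\
\dot x=EV-\Gamma x+y,\qquad \dot y=E\theta-\Gamma y-x.
\end{gathered}
\end{equation}

Set $\B=E^TE$. The columns of $U$ span the orthogonal complement of the range of $X^{-1/2}\nabla_Z$, so
\begin{equation}\label{eq:kron}
\theta^T\B\theta=\min_{\phi}\big\|X^{-1/2}(\nabla_O\theta+\nabla_Z\phi)\big\|^2 .
\end{equation}
Thus $\B$ is the Kron reduction of $\nabla^TX^{-1}\nabla$, as in \cite{source}. By connectivity, $\ker E=\ker\B$ is spanned by the all-ones vector $\mathbf 1$. The \emph{generalized Laplacian} $C=M\B$ is similar to $M^{1/2}\B M^{1/2}$, so its eigenvalues satisfy $0=\mu_1<\mu_2\le\dots\le\mu_v$.

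If all $\rho_e=\rho$, the nodal currents $I_d=E^Tx$ and $I_q=E^Ty$ obey
\[
\dot I_d=\B V-\rho I_d+I_q,\qquad \dot I_q=\B\theta-\rho I_q-I_d .
\]
Taking $I_d,I_q\in\mathbb R^v$ as states in place of $x,y$ gives the \emph{nodal model} \cite[Eq.~(8)]{source}.

\subsection{The characteristic polynomial}

Write $g=1+Ts$, $K_M=EME^T$, and $K_N=ENE^T$. In the Laplace domain, the block of \eqref{eq:ss} belonging to $(\theta,\omega,V)$ has determinant $(sg^2)^v$. It gives $\theta=-ME^Tx/(sg)$ and $V=NE^Ty/g$. By the Schur complement formula, the characteristic polynomial is a constant multiple of
\begin{equation}\label{eq:G}
\begin{gathered}
\chi(s)=(sg^2)^v\det G(s),\\
G(s)=\begin{bmatrix}s\Id+\Gamma&-\Id-K_N/g\\ \Id+K_M/(sg)&s\Id+\Gamma\end{bmatrix},
\end{gathered}
\end{equation}
where $\Id$ is the identity. The same elimination is the starting point of \cite[Appendix~B]{source}. For the nodal model, \eqref{eq:G} holds with $\B M$, $\B N$, and $\rho\Id$ in place of $K_M$, $K_N$, and $\Gamma$.

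\section{Two-Bus Equivalents and Stationarity}\label{sec:dec}

In this section $T>0$ is arbitrary, and the theorems are numbered as in \cite{source}. The first two are known \cite{clusters,clusters2,source}, and we claim no novelty for their proofs.

The symmetric matrix $K_M=E(ME^T)$ has the same non-zero eigenvalues as $C=(ME^T)E$. By rotating the columns of $U$ we may assume that
\[
K_M=\diag(\kappa_1,\dots,\kappa_\ell),
\]
where the $\kappa_i$ are $\mu_2,\dots,\mu_v$ and $\ell-v+1$ zeros. This choice of $U$ does not depend on the ratios $\rho_e$.

Suppose that $M=kN$, so that $K_N=K_M/k$ is diagonal too. Order the variables as $(x_1,y_1),\dots,(x_\ell,y_\ell)$, which divides $G$ into $2\times2$ blocks. For $i\ne h$, block $(i,h)$ is $\Gamma_{ih}$ times the identity. Block $(i,i)$ has determinant $d(s;\kappa_i,\Gamma_{ii})$, where
\begin{equation}\label{eq:det2}
d(s;\mu,\rho)=(s+\rho)^2+\Big(1+\frac{\mu}{sg}\Big)\Big(1+\frac{\mu}{kg}\Big).
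\end{equation}
Multiplying by $ksg^2$ gives the \emph{two-bus polynomial}\footnote{This is \cite[Eq.~(10)]{source} in normalized time, after correcting misprints. The two explicit factors $\tau$ there should be $1/\omega_0$, and the first term lacks the factor $s$ that appears in Eq.~(9) of that paper. The corrected polynomial reproduces the threshold reported there; see Section~\ref{sec:num}.}
\begin{equation}\label{eq:p}
p(s;\mu,\rho)=ksg^2\big[(s+\rho)^2+1\big]+g(k+s)\mu+\mu^2 .
\end{equation}

\begin{theorem}\label{th:dec}
Let $M=kN$ and $\rho_e=\rho$ for all $e$. Up to constant factors, the characteristic polynomial of the nodal model is $\prod_{i=1}^vp(s;\mu_i,\rho)$, and that of \eqref{eq:ss} is
\[
sg^2\big[(s+\rho)^2+1\big]^{\ell-v+1}\prod_{i=2}^vp(s;\mu_i,\rho).
\]
\end{theorem}
\begin{proof}
Here $\Gamma=\rho\Id$, so $G$ is block diagonal and its determinant is the product of the factors \eqref{eq:det2}. For the nodal model, first diagonalize $\B M$, which is similar to $M^{1/2}\B M^{1/2}$.
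\end{proof}

\subsection{Monotonicity of the Laplacian eigenvalues}

\begin{theorem}\label{th:mon}
No $\mu_i$ decreases when a line is added, a reactance is reduced, or a gain $m_h$ is raised.
\end{theorem}
\begin{proof}
The first two changes cannot decrease the quadratic form \eqref{eq:kron}, and hence that of $M^{1/2}\B M^{1/2}$. The third cannot decrease the form of $EME^T$. Apply the min-max principle.
\end{proof}

\subsection{Stationarity with respect to individual lines}

We now come to the main theorem. At a uniform point, where all $\rho_e=\rho$, we write $d/d\rho$ for the derivative taken with all ratios varying together.

\begin{theorem}\label{th:stat}
Let $M=kN$, and let $\lambda$ be a simple eigenvalue of \eqref{eq:ss} at a uniform point. There are weights $\alpha_e\ge0$ with $\sum_e\alpha_e=1$ such that, at this point,
\begin{equation}\label{eq:sens}
\frac{\partial\lambda}{\partial\rho_e}=\alpha_e\frac{d\lambda}{d\rho}\qquad\text{for every line }e.
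\end{equation}
In particular, if $d\re\lambda/d\rho=0$, then $\partial\re\lambda/\partial\rho_e=0$ for every $e$.
\end{theorem}
\begin{proof}
Let $\varepsilon=\max_e|\rho_e-\rho|$. The entries of $G$ outside the diagonal blocks are $O(\varepsilon)$. A permutation that leaves a block must also enter it, so each term of $\det G$ contains either none of these entries or at least two. Therefore
\begin{equation}\label{eq:key}
\chi(s)=(sg^2)^v\prod_{i=1}^{\ell}d(s;\kappa_i,\Gamma_{ii})+O(\varepsilon^2).
\end{equation}
Call the main term $\tilde\chi$. It is a polynomial, with factors $sg^2$, $p(s;\kappa_i,\Gamma_{ii})/k$ for $\kappa_i>0$, and $(s+\Gamma_{ii})^2+1$ for $\kappa_i=0$. By \eqref{eq:key}, the polynomials $\chi$ and $\tilde\chi$ have the same values and first derivatives at the uniform point. By the implicit function theorem, their simple roots through $\lambda$ have the same gradient.

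The root of $\tilde\chi$ belongs to a single factor. It is therefore a function $\varphi$, possibly constant, of a single number
\[
\Gamma_{ii}=\sum_eU_{ei}^2\,\rho_e,\qquad\text{where}\quad\sum_eU_{ei}^2=1 .
\]
The chain rule gives $\partial\lambda/\partial\rho_e=U_{ei}^2\varphi'(\rho)$ and $d\lambda/d\rho=\varphi'(\rho)$. This is \eqref{eq:sens} with $\alpha_e=U_{ei}^2$.
\end{proof}

Thus, to first order, each two-bus equivalent sees the average of the $R/X$ ratios, weighted by the share of its magnetic energy stored in each line. Up to normalization, these are the weights found in \cite{source}. The principle that only diagonal terms matter at first order is classical. An analogous formula for non-uniform damping in swing equations is recorded in \cite{fritzsch}.

Simplicity of $\lambda$ is implicit in \cite{source}, where $\lambda$ is differentiated by the sensitivity formula for a simple eigenvalue. It makes no difference whether simplicity is assumed for \eqref{eq:ss} or for the nodal model. By Theorem~\ref{th:dec}, the two spectra differ only in the multiplicity of the branches $-\rho\pm j$, whose real part is never stationary.

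The conclusion also holds for every branch of an eigenvalue that is multiple only because some $\mu_i>0$ is repeated. Fix $e$, and rotate the columns of $U$ belonging to $\mu_i$ so that all but one have a zero in row $e$. When only $\rho_e$ varies, the blocks of those columns stay constant and uncoupled, so their branches do not move. The proof above applies to the remaining blocks.

\section{Stability Regions of Non-uniform Microgrids}\label{sec:reg}

Stationarity alone does not make a uniform network the worst case, so the certificate needs a separate argument. From now on $T=10$, which corresponds to the values $\tau=1/(10\pi)$ and $\omega_0=100\pi$ of \cite{source}. Let $\mu_{cr}(\rho,k)$ be the infimum of those $\mu>0$ for which \eqref{eq:p} has a root with $\re s\ge0$, and let
\[
\mcr=\inf\{\mu_{cr}(\rho,k):0.4\le\rho\le2.5,\ 0.3\le k\le5\}.
\]

\begin{theorem}\label{th:cert}
Let $T=10$ and $\rho_e\ge0.4$ for all $e$. The microgrid \eqref{eq:model} is stable if
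\begin{equation}\label{eq:cert}
\max\{\lmax(M\B),\ 0.3\,\lmax(N\B)\}<\mcr .
\end{equation}
In particular, it is stable if $m_i/n_i\ge0.3$ for all $i$ and $\mu_v<\mcr$. Neither statement holds with a larger constant.
\end{theorem}

\subsection{The two-bus condition}

For a frequency $w>0$ and a number $\mu\ge0$, define
\begin{equation}\label{eq:F}
\begin{gathered}
\eta=100w^2,\qquad q=\frac{\mu}{0.3(1+\eta)},\\
\sigma=1-3q+\frac{3(1+q)}{\eta},\\
F(\mu,\eta)=25q^2\sigma^2+1-2q-6q^2-\frac{\eta}{100}.
\end{gathered}
\end{equation}
The Appendix shows that $F$ is the value of $d(jw;\mu,\rho)$ for $k=0.3$ and the one $\rho$ that makes this value real. For real $c$, put
\[
f_1(c)=1-3q\Big(1-\frac c\eta\Big),\qquad f_2(c)=1-q(c-1).
\]
The following facts involve scalars only and are proved in the Appendix.

\begin{lemma}\label{lem:scalar}
Let $2\le\eta\le30$.
\begin{enumerate}
\item[(a)] $\mcr<0.826$, and $F(\mu,\eta)>0$ whenever $0\le\mu<\mcr$.
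\item[(b)] If $0\le\mu\le0.826$ and $F(\mu,\eta)>0$, then some $c\in[1,\eta]$ satisfies $f_1(c)>0$, $f_2(c)>0$, and $100f_1(c)f_2(c)>\eta+c^2$.
\end{enumerate}
\end{lemma}

\subsection{From two buses to an arbitrary network}

The next proof takes from \cite{rules} the continuation argument and the different pairing of the $d$ and $q$ equations at low and high frequencies. It also rotates a complex identity before taking its real part, as in small-phase arguments \cite{phase}. Sharpness comes from identity \eqref{eq:id}, in which the $R/X$ ratios cancel exactly.

\begin{lemma}\label{lem:net}
Let $0<\mu\le0.826$, and suppose that $F(\mu,\eta)>0$ for all $\eta\in[2,30]$. Then \eqref{eq:model} with $T=10$ is stable whenever
\begin{equation}\label{eq:set}
\min_e\rho_e\ge0.4,\quad\lmax(M\B)\le\mu,\quad\lmax(N\B)\le\frac{\mu}{0.3}.
\end{equation}
\end{lemma}
\begin{proof}
The hypotheses give $\Gamma\succeq0.4\,\Id$, $\|K_M\|\le\mu$, and $\|K_N\|\le\mu/0.3<2.76$. Take the angles modulo the common shift. We first show that no eigenvalue lies on the imaginary axis.

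\emph{Zero frequency.} Consider a real eigenvector of \eqref{eq:ss} for the eigenvalue zero. It has $\omega=\gamma\mathbf 1$ for some $\gamma$, and $\gamma M^{-1}\mathbf 1=-E^Tx$. Multiplying by $\mathbf 1^T$ gives $\gamma=0$, so $E^Tx=0$. The other equations give $V=NE^Ty$ and
\[
K_Ny-\Gamma x+y=0,\qquad E\theta-\Gamma y-x=0 .
\]
Multiply these by $y^T$ and $x^T$, respectively, and subtract. The result is $y^TK_Ny+\|x\|^2+\|y\|^2=0$. Hence $x=y=0$, $V=0$, and $E\theta=0$. The vector is a common shift, which has been factored out.

Now suppose that $s=jw$ is an eigenvalue, with $w>0$. By \eqref{eq:G}, there are complex vectors $x,y$, not both zero, with
\begin{subequations}
\begin{align}
(s\Id+\Gamma)x&=y+K_Ny/g,\label{eq:e1}\\
(s\Id+\Gamma)y&=-x-K_Mx/(sg).\label{eq:e2}
\end{align}
\end{subequations}

\emph{High frequencies, $\eta\ge30$.} Multiply \eqref{eq:e1} by $x^*$ and \eqref{eq:e2} by $y^*$, add, and take real parts:
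\[
0.4\big(\|x\|^2+\|y\|^2\big)\le\frac{2.76+0.826/w}{|g|}\,\|x\|\|y\| .
\]
Since $w>0.54$ and $|g|=\sqrt{1+\eta}>5.5$, the fraction is less than $0.8$. This forces $x=y=0$, a contradiction.

\emph{Low frequencies, $0<\eta\le30$.} Write $x^*K_Mx=a\|x\|^2$ and $y^*K_Ny=b\|y\|^2$, with $0\le a\le\mu$ and $0\le b\le\mu/0.3$. Multiply \eqref{eq:e1} by $y^*$, conjugate, and subtract $x^*$ times \eqref{eq:e2}. Since $\Gamma$ is real and symmetric, it cancels:
\begin{equation}\label{eq:id}
\Big(1+\frac{a}{sg}\Big)\|x\|^2+\Big(1+\frac b{\bar g}\Big)\|y\|^2=-2jw\,x^*y .
\end{equation}
We have
\begin{equation}\label{eq:inv}
\frac1{sg}=-\frac{10+j/w}{1+\eta},\qquad\frac1{\bar g}=\frac{1+10jw}{1+\eta}.
\end{equation}
Multiply \eqref{eq:id} by $1+jc/(10w)$, with $c$ real, and take real parts. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:ineq}
A_1\|x\|^2+A_2\|y\|^2\le\tfrac15\sqrt{\eta+c^2}\,\|x\|\|y\|,
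\end{equation}
where
\[
A_1=1-\frac{10a(1-c/\eta)}{1+\eta},\qquad A_2=1-\frac{b(c-1)}{1+\eta}.
\]
Inequality \eqref{eq:ineq} is impossible if $A_1,A_2>0$ and $100A_1A_2>\eta+c^2$. For $\eta\le2$, take $c=\eta$. Then $A_1=1$, $A_2\ge1-b/3>0.08$, and $\eta+c^2\le6$. For $2\le\eta\le30$, take $c$ from Lemma~\ref{lem:scalar}(b). Since $1\le c\le\eta$, we have $A_1\ge f_1(c)$ and $A_2\ge f_2(c)$. Both cases give a contradiction.

\emph{Continuation.} Fix the graph and its reactances. The matrices $K_M$ and $K_N$ are linear in the gains, so the parameters $(M,N,\mathcal P)$ satisfying \eqref{eq:set} form a convex set. The eigenvalues are continuous on this set and avoid the imaginary axis. It therefore suffices to find one stable point.

Take $\mathcal P=\Id$ and $M=N=\varepsilon\Id$ with $\varepsilon>0$ small. The polynomial $p(s;0,1)$ has a simple root at zero and four roots in the open left half-plane. For small $\mu_i>0$, the root of $p(s;\mu_i,1)$ near zero is real. It is negative because all coefficients are positive. By Theorem~\ref{th:dec}, this point is stable.
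\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cert}]
Let $\mu$ be the left side of \eqref{eq:cert}. Lemmas~\ref{lem:scalar}(a) and~\ref{lem:net} give stability. If $m_i/n_i\ge0.3$ for all $i$, then $0.3K_N\preceq K_M$, so $\mu=\mu_v$. Finally, two inverters joined by one line realize any positive triple $(\mu_2,\rho,k)$. By Theorem~\ref{th:dec} and the definition of $\mcr$, any larger constant would admit such a system that is not stable.
\end{proof}

\subsection{Regions for individual inverters}

\begin{corollary}\label{cor:box}
Let $T=10$ and $\rho_e\ge0.4$ for all $e$. Let $D$ be a positive diagonal matrix with $\lmax(D\B)<\mcr$. Then \eqref{eq:model} is stable for all gains with
\[
0<m_i\le D_{ii},\qquad0<n_i\le D_{ii}/0.3 .
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:mon} to $M\preceq D$ and to $0.3N\preceq D$ to obtain \eqref{eq:cert}.
\end{proof}

Let $0<\mu<\mcr$ and $C_r=\diag(1/\B_{ii})\B$. Three admissible choices of $D_{ii}$ are
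\[
\frac{\mu}{\lmax(\B)},\qquad\frac{\mu}{\lmax(C_r)\B_{ii}},\qquad\frac{\mu}{2\B_{ii}} .
\]
The last is admissible because the absolute values in each row of $C_r$ sum to $2$. These are the bounds of \cite[Eqs.~(14), (17), (18)]{source}, with $\mu$ in place of $\mcr$. The corollary enlarges each triangular region of that paper to the enclosing rectangle.

\section{Numerical Value of the Threshold}\label{sec:num}

\begin{theorem}
For $T=10$ we have $0.825\le\mcr<0.826$. The stability conclusions of Theorem~\ref{th:cert} and Corollary~\ref{cor:box} hold with ``$\le0.825$'' in place of ``$<\mcr$''.
\end{theorem}
\begin{proof}
The upper bound is in Lemma~\ref{lem:scalar}(a). We show that $F(0.825,\eta)>0$ on $[2,30]$. Lemma~\ref{lem:net} then gives the stability conclusions, and its application to two-inverter systems gives the lower bound.

Here $q=2.75/(1+\eta)\in[0.08,0.92]$, so
\[
\frac\eta{100}=\frac{0.0275}{q}-0.01,\qquad\sigma=\frac{24q^2-25q+11}{11-4q}.
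\]
Using $\sigma^2\ge\sigma-\frac14$ in \eqref{eq:F}, we get
\begin{align*}
q(11-4q)F\ge{}&600q^5-576q^4+148.25q^3\\
&-26.04q^2+11.22q-0.3025 .
\end{align*}
With $\delta=q-0.52$, the right side is exactly
\begin{multline*}
(600q^3+48q^2+35.93q-1.652)\,\delta^2\\
-0.213552\,\delta+0.03315376 .
\end{multline*}
The cubic exceeds $1$ for $q\ge0.08$. The expression is therefore at least $\delta^2-0.213552\,\delta+0.03315376$, which has a negative discriminant and is positive.
\end{proof}

\section{Conclusion}

In an unloaded microgrid with proportional droop gains, unequal $R/X$ ratios couple the two-bus equivalents only at second order in the characteristic polynomial. The stationarity theorem of \cite{source} follows from this fact and the chain rule. Pairing the $d$ and $q$ equations crosswise removes the ratios altogether. For $\omega_0\tau=10$, $R/X\ge0.4$, and $m_i/n_i\ge0.3$, this identity leads to a proof that the worst two-bus threshold is valid for every connected network. Loads, other operating points, and inner control loops lie outside the model and are not covered by these results.

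\appendices

\section{Proof of Lemma~\ref{lem:scalar}}

Let $0\le\mu\le0.826$ and $2\le\eta\le30$, so that $q\le2.76/(1+\eta)\le0.92$. Since $\sigma=1+3/\eta-3q(\eta-1)/\eta$,
\[
\eta(1+\eta)(\sigma-0.4)\ge0.6\eta^2-4.68\eta+11.28 .
\]
The quadratic on the right has a negative discriminant, so $\sigma>0.4$.

\emph{Part (a).} For $k=0.3$ and $s=jw$, \eqref{eq:inv} gives
\[
\Big(1+\frac\mu{sg}\Big)\Big(1+\frac\mu{kg}\Big)=1-2q-6q^2-10jwq\sigma .
\]
Hence $d(jw;\mu,\hat\rho)=F(\mu,\eta)$ for $\hat\rho=5q\sigma$. If $F=0$, then
\[
\hat\rho^{\,2}=6q^2+2q-1+\eta/100 .
\]
The right side is at most $6.2184$, so $\hat\rho<2.5$. It is also non-negative, so $6q^2+2q\ge0.7$. This gives $q>0.2$ and $\hat\rho>0.4$. A zero of $F$ thus yields an imaginary root of \eqref{eq:p} with admissible $\rho$ and $k$. Since $F(0,\eta)=1-\eta/100>0$, the intermediate value theorem shows that
\begin{equation}\label{eq:imp}
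F(\mu,\eta)\le0\quad\Longrightarrow\quad\mcr\le\mu .
\end{equation}

Now take $q=0.52$ and $\eta=4.294$, that is, $\mu=0.825864$. Then $0<\sigma<0.502$ and $25q^2\sigma^2<1.704$, whereas $6q^2+2q-1+\eta/100=1.70534$. Thus $F<0$, and \eqref{eq:imp} gives $\mcr<0.826$. The second claim is now the contrapositive of \eqref{eq:imp}.

\emph{Part (b).} Let $\Phi(c)=f_1(c)f_2(c)-(\eta+c^2)/100$. For every $c$,
\[
f_1(c)+\frac3\eta f_2(c)=\sigma>0 .
\]
So $\Phi(c)>0$ forces both factors to be positive, and it suffices to find $c\in[1,\eta]$ with $\Phi(c)>0$. Expanding,
\begin{align*}
\Phi(c)={}&-\Big(\frac{3q^2}\eta+\frac1{100}\Big)c^2+q\Big(\frac{3(1+q)}\eta-1+3q\Big)c\\
&+(1-3q)(1+q)-\frac\eta{100}.
\end{align*}
This concave quadratic has discriminant $F/25>0$, so its maximum is positive. We may assume $\Phi(1)\le0$ and $\Phi(\eta)\le0$, since otherwise an endpoint will do. It remains to place the maximum inside the interval. Note that $f_2(1)=f_1(\eta)=1$ and
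\[
\Phi'(c)=\frac{3q}\eta f_2(c)-qf_1(c)-\frac c{50}.
\]

From $\Phi(\eta)\le0$ we get $f_2(\eta)\le\eta(1+\eta)/100$, so
\[
\Phi'(\eta)\le q(0.93-1)-\eta/50<0 .
\]
From $\Phi(1)\le0$ we get $1-3q\le f_1(1)\le(1+\eta)/100\le0.31$, so $q\ge0.23$. Then $1+\eta\le2.76/q\le12$, which gives $\eta\le11$ and $f_1(1)\le0.12$. Consequently
\[
\Phi'(1)\ge0.23\Big(\frac3{11}-0.12\Big)-0.02>0 .
\]
The maximum of $\Phi$ therefore lies in $(1,\eta)$. \hfill$\square$

\end{document}
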